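\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\err}{\mathsf{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Personalized PageRank on Sparse Undirected Random Graphs:\\
Stable Limits and the Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit distribution of Personalized PageRank with a localized restart on a supercritical degree-corrected block model with $n$ nodes and bounded mean degree. The node weights may have finite variance or a power-law tail with exponent in $(2,3]$. This covers scale-free graphs and the Erd\H{o}s-R\'enyi graph with a planted subgraph of linear size. Each fixed damping factor determines an exponent $\beta\in(0,1)$. With $k$ random seeds, where $k$ is fixed or $1\ll k\ll n$, the score of a random node divided by $k^{-1}(k/n)^{1/\beta}$ converges to a mixture of one-sided $\beta$-stable laws. For fixed $k$ and ranks $1\ll j\ll n$, the $j$-th largest score multiplied by $j^{1/\beta}$ converges to one and the same random constant. Thus the ranked scores obey a power law even when the degrees are Poisson. As applications, we obtain the limiting error of clustering by score and the order of the support size of Approximate Personalized PageRank.
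\end{abstract}

\section{Introduction}
\label{sec:intro}

Start a random walk from a randomly chosen seed node and stop it with probability $1-\alpha$ before each step. The distribution of its final position is Personalized PageRank (PPR) \cite{H03}. Much is known about PPR on random graphs when the restart is spread over a positive fraction of the nodes. The score of a typical node is then determined by its neighbourhood, and one can use stochastic recursions \cite{CLO17,BDO23} or local weak convergence \cite{GHL18}. For undirected graphs, delocalized restarts are treated in \cite{AKOR17}, and the tail of the standard PageRank is compared with that of the degrees in \cite{HHL24}.

Applications, however, use few seeds. Avrachenkov, Kadavankandy and Litvak \cite{AKL18} studied this case on an Erd\H{o}s-R\'enyi (ER) graph with a planted subgraph. They proved that PPR is close to its mean-field value, of order $1/n$, if a node has many more than $\log n$ seed neighbours. They also showed, for a class of sparse graphs, that the coefficient of variation does not vanish if the mean number of seed neighbours is bounded. This left open what PPR looks like once the mean-field model fails. Other work on localized restarts includes concentration bounds for block models with growing degrees \cite{CZR19} and the dimension of the family of PPR vectors on directed graphs \cite{VS18}. Local convergence says only that a typical score tends to zero, since a typical node is far from all seeds.

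A related question comes from data. Bahmani, Chowdhury and Goel \cite{BCG10} observed on Twitter that the ranked entries of a PPR vector decay like a power of the rank, and used this as a hypothesis in the analysis of algorithms. We know of no proof of such a law for sparse undirected random graphs.

In this paper we answer both questions for supercritical block models with bounded mean degree and fixed $\alpha$, under assumption (A1) or (A2) below. With $k=o(n)$ seeds, a typical score in the giant component is smaller than $1/n$ by a factor of order $(k/n)^{1/\beta-1}$, and its fluctuations are $\beta$-stable (Theorem~\ref{thm:stable}). With a fixed number of seeds, the ranked scores follow a power law with exponent $1/\beta$ at all ranks $1\ll j\ll n$ (Theorem~\ref{thm:power}). This exponent varies with the damping factor, so it is not inherited from the tail of the degrees. It always exceeds one, and we make no claim about the values fitted in \cite{BCG10} on a directed graph.

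The closest result in form is the theorem of Bhamidi, van der Hofstad and Hooghiemstra \cite{BHH17} on first passage percolation. There the short paths between two nodes form a Poisson process whose intensity contains a product of two martingale limits. Their edge weights are independent. Here the walk can step back and make excursions, so the weights along a path are dependent and involve everything around it. We use several known ideas: loop erasure \cite{LL10}, fractional moments of Green functions on trees \cite{AW13}, Markov renewal theory \cite{K74} and spine decompositions \cite{L97}. Mixtures of stable laws of the kind we obtain are familiar as fixed points of smoothing transformations \cite{DL83}.

The model is defined in Section~\ref{sec:model}, and Section~\ref{sec:exponent} constructs the exponent and the mixing variable. The main theorems are in Section~\ref{sec:main}. They rest on one lemma, proved in Section~\ref{sec:paths}. Section~\ref{sec:clustering} turns to local graph clustering, and Section~\ref{sec:concl} lists open questions.

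\section{Graph model and notations}
\label{sec:model}

The nodes $1,\dots,n$ have independent types $(\sigma_u,\theta_u)$ with a common law $\mu$. The class $\sigma_u$ takes finitely many values, each with positive probability, and the weight satisfies $\theta_u\ge1$. Given the types, edges are present independently with probabilities
\[
\min\{1,\kappa(u,v)/n\},\qquad \kappa(u,v)=\theta_u\theta_vB_{\sigma_u\sigma_v},
\]
where $B$ is a symmetric matrix with positive entries. The parameters $\mu$, $B$ and $\alpha\in(0,1)$ do not depend on $n$. Throughout we assume one of the following.
\begin{itemize}
\item[(A1)] $\E\theta^2<\infty$, and the matrix $(B_{ij}\E[\theta^2;\sigma=j])_{ij}$ has spectral radius larger than one.
\item[(A2)] $\P(\theta>t)\asymp t^{1-\tau}$ for $t\ge1$, where $\tau\in(2,3]$.
\end{itemize}
Here $\asymp$ means equality up to constant factors, and $C$ denotes constants that may change from line to line. Two classes and $\theta\equiv1$ give the planted model of \cite{AKL18} with constant $np$ and $nq$ and a community of binomial size $\Theta(n)$.

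Let $\cC$ be a nonempty set of classes, which we identify with the set of nodes in these classes. The seeds $s_1,\dots,s_k$ are independent uniform nodes of $\cC$, and $\nu$ is their empirical distribution. PPR is $\pi=(1-\alpha)\nu[I-\alpha P]^{-1}$, where $P$ is the transition matrix of the simple random walk. At an isolated node the walk stays in place.

\paragraph{Green function.}
Let $d_v$ be the degree of $v$. From now on the walk is killed with probability $1-\alpha$ before each step. Let $d_v\,g_S(u,v)$ be the expected number of visits to $v$ by a walk from $u$ that is also killed on entering the set $S$. The function $g=g_\emptyset$ is symmetric, and we set it to zero at isolated nodes. Unless $v$ is an isolated seed,
\begin{equation}\label{eq:pig}
\pi_v=\frac{(1-\alpha)d_v}{k}\sum_{i=1}^k g(s_i,v).
\end{equation}
For a non-isolated $u\notin S$, the Dirichlet principle gives
\begin{equation}\label{eq:dirichlet}
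\frac1{g_S(u,u)}=\inf\Big\{\sum_{\text{edges }vv'}(f_v^2+f_{v'}^2-2\alpha f_vf_{v'}):\ f_u=1,\ f|_S=0\Big\}.
\end{equation}
Each term is nonnegative, and each edge at $u$ contributes at least $1-\alpha^2$. This gives the first two facts below. The third follows from the definition of $g_S$.
\begin{itemize}
\item[(G1)] $g_S(u,u)$ does not increase when edges are added or $S$ is enlarged.
\item[(G2)] $1\le d_ug_S(u,u)\le(1-\alpha^2)^{-1}$, and $g_S(u,u)\le1$ if $u$ has a neighbour in $S$.
\item[(G3)] If the walks from $u$ in two graphs agree for $R\ge1$ steps, then the two values of $g_S(u,u)$ agree up to a factor $1+O(\alpha^R)$.
\end{itemize}
The \emph{conductance} of a tree at a node $o$ is $c=1/g(o,o)$, with $c=0$ for a single node. By (\ref{eq:dirichlet}), it is the sum of $\varphi(c')$ over the conductances $c'$ of the subtrees of the children of $o$, where
\[
\varphi(z)=1-\frac{\alpha^2}{1+z}\in[1-\alpha^2,1).
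\]
If $o$ is given an extra neighbour, the walk from $o$ reaches it with probability $\alpha/(1+c)$.

\paragraph{Branching process.}
Let $T$ be the tree whose root has law $\mu$ and in which the children of $u$ form a Poisson process of types with intensity $\kappa(u,\cdot)\,d\mu$. We write $\sigma,\theta,d,c$ for the class, weight, degree and conductance of its root. Given the type, $d$ is Poisson with mean $\asymp\theta$, and $c\asymp d$. Hence, uniformly for $s\ge0$ in a bounded interval,
\begin{equation}\label{eq:poisson}
\E[(1+c)^{-s}\mid\sigma,\theta]\asymp\theta^{-s}.
\end{equation}
We use the Mecke formula \cite{LP17} in the following form. To compute an expected sum over the nodes of generation $r$, integrate over the types of a path $u_0,\dots,u_r$ with density $\prod_i\kappa(u_{i-1},u_i)$, and attach to every $u_i$ an independent copy of $T$ with the corresponding root type.

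The typed neighbourhoods of fixed radius of finitely many uniform nodes converge in total variation to those of the roots of independent copies of $T$. We couple such nodes with their trees so that, for each fixed radius, they agree with probability tending to one. For a seed, the root is conditioned to lie in $\cC$.

\section{The exponent and the branching martingale}
\label{sec:exponent}

A \emph{state} is a pair $x=(\sigma_0,y_0)$ of a class and a number in $[0,1]$. Let $m_r^x$ be the measure with density $\prod_{i=1}^rB_{\sigma_{i-1}\sigma_i}\theta_i^2$ with respect to $r$ independent copies $(\sigma_i,\theta_i,c_i)$ of $(\sigma,\theta,c)$. Put
\[
y_i=\varphi(y_{i-1}+c_i),\qquad X_i=(\sigma_i,y_i),\qquad
\Pi_r=\prod_{i=1}^r\frac{\alpha}{1+y_{i-1}+c_i}.
\]
Thus $\Pi_r$ is the probability that the walk crosses a chain of $r$ nodes carrying trees of conductances $c_i$, when the part behind the chain contributes conductance $y_0$. Define
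\[
K_sf(x)=\int\Pi_1^s\,f(X_1)\,dm_1^x,\qquad \rho(s)=\lim_{r\to\infty}\|K_s^r1\|_\infty^{1/r}\in(0,\infty].
\]

\begin{lemma}\label{l:beta}
There is a unique $\beta\in(0,1)$ with $\rho(\beta)=1$. Moreover, $\rho(1)\le\alpha$, $K_\beta^r1\asymp1$ uniformly in $r$, and $K_\beta\psi=\psi$ for some positive Lipschitz function $\psi$. Finally, $\E\theta^{2-\beta+\delta}<\infty$ for some $\delta\in(0,\beta]$.
\end{lemma}
\noindent{\bf Proof:}
Since $0\le\varphi'\le\alpha^2$, two initial values $y_0,y_0'$ followed by the same $c_i$ give
\begin{equation}\label{eq:distortion}
|y_r-y_r'|\le\alpha^{2r}|y_0-y_0'|,\qquad|\log\Pi_r-\log\Pi_r'|\le C|y_0-y_0'|.
\end{equation}
As $B$ is positive, $\max K_s^r1\le C\min K_s^r1$. The maximum is submultiplicative in $r$ and the minimum is supermultiplicative. Hence $K_s^r1\asymp\rho(s)^r$, uniformly in $r$ and $s\in[0,1]$. It follows that $\rho(s)\asymp\E\theta^{2-s}$, by (\ref{eq:poisson}), and that $\rho$ is continuous on every closed subinterval where it is finite. It is strictly decreasing there because $\Pi_r\le\alpha^r$.

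Under (A1) we have $1<\rho(0)<\infty$. Under (A2) we have $1<\rho(s)<\infty$ for $s$ slightly above $3-\tau$. By the Mecke formula, the expected number of nodes in generation $r+1$ of $T$ visited by the walk from the root is $\asymp\rho(1)^r$. It is at most $\alpha^{r}/(1-\alpha)$, so $\rho(1)\le\alpha$. This gives $\beta$ and $\delta$.

The Ces\`aro averages of $K_\beta^r1$ are bounded above and below, and they are uniformly Lipschitz by (\ref{eq:distortion}). Any limit point serves as $\psi$. \hfill$\Box$

\medskip
Let $\chi(t)=1-e^{-t}$. We often use that $\chi(t)\le t^s$ for $s\in[0,1]$ and that $\chi(At)\le A\chi(t)$ for $A\ge1$. For two states $x$ and $x'=(\sigma',y')$ with second coordinates at least $1-\alpha^2$, put
\[
M(x,x';A)=\sum_{r\ge1}\int B_{\sigma_r\sigma'}\,\chi\Big(A\,\frac{\Pi_{r-1}}{y_{r-1}+c_r+y'}\Big)\,dm_r^x.
\]
The fraction is the Green function between the two ends of the chain, with conductances $y_0$ and $y'$ added at these ends. Reversing the chain shows that $M$ is symmetric in $x$ and $x'$.

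\begin{lemma}\label{l:renewal}
For all $A>0$ we have $\sum_{r\ge0}\int\chi(A\Pi_r)\,dm_r^x\le CA^\beta$ and $M(x,x';A)\le CA^\beta$. The function $\psi$ can be scaled so that
\begin{equation}\label{eq:renewal}
\lim_{A\to\infty}A^{-\beta}M(x,x';A)=\psi(x)\psi(x').
\end{equation}
\end{lemma}
\noindent{\bf Proof:}
We adapt Feller's proof of the renewal theorem \cite[Ch.~XI]{F71}. Both sums have the form $\sum_{r\ge0}\int f(X_r,A\Pi_r)\,dm_r^x$ with $f$ continuous. By (\ref{eq:poisson}), $0<f(x,t)\le C\min\{t,t^{\beta-\delta}\}$. The densities $\Pi_r^\beta\psi(X_r)/\psi(x)$ turn the measures $m_r^x$ into the law $\P_x$ of a Markov chain. Put $S_r=-\log\Pi_r$ and $F(x,t)=e^{-\beta t}f(x,e^t)/\psi(x)$. Then the sum equals $A^\beta\psi(x)U(x,\log A)$, where
\[
U(x,t)=\E_x\sum_{r\ge0}F(X_r,t-S_r).
\]
The increments of $S_r$ are at least $\log(1/\alpha)$, so $|U|\le C\sum_{i\in\mathbb Z}\sup_{x,\,i\le t\le i+1}|F(x,t)|<\infty$. This proves the two bounds. It also allows us to assume that $F$ is Lipschitz with compact support when computing the limit. In that case $U$ is Lipschitz, by (\ref{eq:distortion}).

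As $t_0\to\infty$, any locally uniform limit point $V$ of $U(\cdot,t_0+\cdot)$ is bounded and Lipschitz, and satisfies $V(x,t)=\E_xV(X_1,t-S_1)$. We claim that every such function is constant. Fix $b>0$ and suppose that $V_b=V(\cdot,\cdot+b)-V$ has supremum $v>0$. Replacing $V$ by a limit of its translates, we may assume that the supremum is attained at some $(x,t)$. Then $V_b(X_r,t-S_r)=v$ almost surely.

Let $y(z)$ be the fixed point of $y\mapsto\varphi(y+z)$, and let $\ell(z)=\log((1+y(z)+z)/\alpha)$. The function $\ell$ is continuous and strictly increasing. The conductances $\varphi(0),\varphi(\varphi(0)),\dots$ of finite paths are distinct and convergent, and each is an atom of $c$ in class $1$. So for any $\varepsilon>0$ there are atoms $z,z'$ with $0<\ell(z')-\ell(z)<\varepsilon$. Take $i'$ steps in class $1$ with conductance $z'$, followed by $i$ steps with conductance $z$. For all large $i$ and $i'$, by (\ref{eq:distortion}), the state is within $\varepsilon$ of $(1,y(z))$, and $S_{i+i'}$ is within $\varepsilon$ of a constant plus $i\ell(z)+i'\ell(z')$. These numbers are $\varepsilon$-dense in a half-line. For small $\varepsilon$ we get $V_b((1,y(z)),\cdot)\ge v/2$ on a half-line, which contradicts the boundedness of $V$.

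The same argument applies to $-V$, so $V$ does not depend on $t$. Its maximum and its minimum both propagate along the sequence $z,z,\dots$ to $(1,y(z))$. This proves the claim.

The chain $X$ is Feller on a compact space, so it has a stationary law $\varpi$. Also $\E_\varpi S_1<\infty$, since $\rho(\beta-\delta)<\infty$. Integrate the identity $U(x,t)=F(x,t)+\E_xU(X_1,t-S_1)$ against $\varpi$ and over $t\le t_0$. For large $t_0$ this gives
\[
\iint F\,d\varpi\,dt=\E_\varpi\int_{t_0-S_1}^{t_0}U(X_1,t)\,dt.
\]
Hence $V=\iint F\,d\varpi\,dt/\E_\varpi S_1$ for every limit point. The limit in (\ref{eq:renewal}) therefore exists and equals $\psi(x)\tilde\psi(x')$ with $\tilde\psi>0$. By the symmetry of $M$, the ratio $\tilde\psi/\psi$ is constant. \hfill$\Box$

\medskip
We fix this scaling of $\psi$. For a node $a$ of $T$, let $p_a$ be the probability that the walk from the root reaches an extra neighbour attached to $a$. Let $x_a=(\sigma_a,\varphi(z_a))$, where $z_a$ is the conductance of the whole tree $T$ at $a$. Let $\mathcal F_h$ be generated by generations $0,\dots,h$ with their types, and put
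\[
\omega_a=\E[\theta_ap_a^\beta\psi(x_a)\mid\mathcal F_{|a|}],\qquad
W^{(h)}=\sum_{|a|=h}\omega_a,\qquad
\eta_h=\max_{|z|=h}\sum_{\substack{a\text{ below }z\\|a|=2h}}\omega_a.
\]

\begin{lemma}\label{l:W}
The sequence $W^{(h)}$ is a martingale and is bounded in $L^{1+\delta}$. Almost surely, its limit $W$ is positive exactly when $T$ is infinite. Moreover, $\eta_h\to0$ in probability.
\end{lemma}
\noindent{\bf Proof:}
By the Mecke formula, summing over the children of $a$ replaces $\theta_ap_a^\beta\psi(x_a)$ by $\theta_ap_a^\beta K_\beta\psi(x_a)$. This is the martingale property. By Jensen's inequality, the $L^{1+\delta}$ bound and the last claim follow from
\begin{equation}\label{eq:Lp}
\E\sum_{|z|=h'}\Big(\sum_{a\text{ below }z,\ |a|=h}\theta_ap_a^\beta\Big)^{1+\delta}\le C\alpha^{\beta\delta h'},\qquad 0\le h'\le h.
\end{equation}
Write the power as the inner sum times its $\delta$-th power, and apply the Mecke formula to the first factor. This gives a path $u_0,\dots,u_h=a$ with independent trees $T_i$ of conductances $c_i$. By (G1), the $\delta$-th power is at most $\sum_{i=h'}^h\alpha^{\beta\delta i}U_i^\delta$. Here $U_i$ is the sum of $\theta_{a'}p_{a'}^\beta$ over generation $h-i$ of $T_i$, computed in $T_i$ alone.

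Given the types on the path, $\E U_i\le C\theta_{u_i}$ by the martingale property. H\"older's inequality and (\ref{eq:poisson}) then give $\E[(1+c_i)^{-\beta}U_i^\delta]\le C\theta_{u_i}^{\delta-\beta}$. Also, $p_a$ is at most $(1+c_i)^{-1}$ times the products $\Pi$ of the chains before and after $u_i$, each started from $y_0=0$. Since $K_\beta^r1\le C$, the $i$-th term contributes at most $C\alpha^{\beta\delta i}\E\theta^{2-\beta+\delta}$. This proves (\ref{eq:Lp}), and hence $\E W>0$.

By (\ref{eq:distortion}), $W(T)\asymp d^{-\beta}\sum_zW(T_z)$, where $T_z$ ranges over the subtrees of the children of the root. So $\P(W>0\mid\text{root type})$ is a nonzero solution of $f=1-\exp(-\int\kappa f\,d\mu)$. For an irreducible integrable kernel, the only nonzero solution is the survival probability \cite[Theorem~6.1]{BJR07}. Since $W=0$ on finite trees, the proof is complete. \hfill$\Box$

\section{Stable law and power law for PPR}
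\label{sec:main}

Let $Z,Z_1,Z_2,\dots$ be independent positive stable variables with $\E e^{-\lambda Z}=e^{-\lambda^\beta}$, independent of all trees. For fixed $k$, let $\overline W$ be the average of $W$ over the trees of the seeds. It is positive exactly when one of these trees is infinite. For $k\to\infty$, let $\overline W=\E[W\mid\sigma\in\cC]>0$.

\begin{theorem}\label{thm:stable}
Assume (A1) or (A2). Let $k$ be fixed, or let $k\to\infty$ with $k=o(n)$. Let $v_1,\dots,v_l$ be a fixed number of uniform nodes, whose trees have root degrees $d_i$ and martingale limits $W_i$. Then
\[
\Big(k\,(n/k)^{1/\beta}\,\pi_{v_i}\Big)_{i\le l}\ \xrightarrow{d}\
\Big((1-\alpha)\,d_i\,(\overline W\,W_i)^{1/\beta}Z_i\Big)_{i\le l}.
\]
The convergence is joint with the trees of the $v_i$ and, for fixed $k$, with those of the seeds.
\end{theorem}
\noindent{\bf Proof:}
We use Lemma~\ref{l:key}, stated at the end of this section. For fixed $k$, the law of the seeds is, up to $o(1)$ in total variation, that of uniform nodes conditioned to lie in $\cC$. Apply part (a) to the seeds together with the $v_i$. Given the trees, the vector $((n/k)^{1/\beta}\sum_jg(s_j,v_i))_{i\le l}$ has limiting Laplace transform $\exp(-\overline W\sum_i\lambda_i^\beta W_i)$.

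For $k\to\infty$, put $N=n/k$. Given the graph, the Laplace transform of the same vector is
\[
\Big(1-\frac1{|\cC|}\sum_{u\in\cC}\chi\Big(N^{1/\beta}\sum_i\lambda_ig(v_i,u)\Big)\Big)^k.
\]
By part (b), it converges in probability to $\exp(-\overline W\sum_i\lambda_i^\beta W_i)$. In both cases (\ref{eq:pig}) gives the result. \hfill$\Box$

\medskip
Let $\pi_{(1)}\ge\pi_{(2)}\ge\dots$ be the ranked scores. For $\zeta\in\{0,1\}$ put $b_\zeta=\E[d^{\zeta\beta}W]/\Gamma(1-\beta)$. These constants are positive, and they are finite by (\ref{eq:endconst}) below.

\begin{theorem}\label{thm:power}
Assume (A1) or (A2), and let $k$ be fixed. For every sequence $j\to\infty$ with $j=o(n)$,
\[
j^{1/\beta}\,\pi_{(j)}\ \longrightarrow\ \frac{1-\alpha}{k}\,\big(b_1k\,\overline W\big)^{1/\beta}\qquad\mbox{in probability.}
\]
The same holds for the ranked values of $\pi_v/d_v$ over non-isolated nodes, with $b_0$ in place of $b_1$.
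\end{theorem}
\noindent{\bf Proof:}
Let $R_n(t)=j^{-1}\#\{u:\ j^{1/\beta}d_u^\zeta\sum_ig(s_i,u)>t\}$. Lemma~\ref{l:key}(b) with $N=j$ gives, for every $\lambda>0$,
\[
\lambda\int_0^\infty e^{-\lambda t}R_n(t)\,dt\ \to\ \lambda^\beta\,\Gamma(1-\beta)\,b_\zeta k\overline W
=\lambda\int_0^\infty e^{-\lambda t}\,b_\zeta k\overline W\,t^{-\beta}\,dt
\]
in probability. Pass to subsequences along which this holds almost surely for all rational $\lambda$. The continuity theorem for Laplace transforms and the monotonicity of $R_n$ then give $R_n(t)\to b_\zeta k\overline Wt^{-\beta}$ for all $t>0$. The $j$-th largest rescaled value is the point where $R_n$ drops below one. Hence it converges to $(b_\zeta k\overline W)^{1/\beta}$, and we conclude by (\ref{eq:pig}). \hfill$\Box$

\begin{lemma}\label{l:key}
Let $v_1,\dots,v_l$ be uniform nodes with martingale limits $W_i$, and let $\lambda_{ii'},\lambda_i\ge0$.

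(a) For every bounded function $\Phi$ of finitely many generations of their trees,
\[
\E\Big[\Phi\exp\Big(-n^{1/\beta}\sum_{i<i'}\lambda_{ii'}g(v_i,v_{i'})\Big)\Big]\to
\E\Big[\Phi\exp\Big(-\sum_{i<i'}\lambda_{ii'}^\beta W_iW_{i'}\Big)\Big].
\]

(b) Let $N\to\infty$ with $N=o(n)$, let $\zeta\in\{0,1\}$, and let $\mathcal A$ be a set of classes. Then, in probability,
\[
\frac1N\sum_{u:\,\sigma_u\in\mathcal A}\chi\Big(N^{1/\beta}d_u^\zeta\sum_i\lambda_ig(v_i,u)\Big)\to
\E[d^{\zeta\beta}W;\sigma\in\mathcal A]\sum_i\lambda_i^\beta W_i.
\]
\end{lemma}

\section{Path expansion of PPR}
\label{sec:paths}

We prove Lemma~\ref{l:key} by writing $g$ as a sum over self-avoiding paths. Given the neighbourhoods of the $v_i$, the paths that matter turn out to be asymptotically independent.

\subsection{Weights of paths}

For a self-avoiding path $\gamma=(u_0,\dots,u_r)$ put
\begin{equation}\label{eq:w}
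w(\gamma)=g(u_0,u_0)\prod_{i=1}^r\alpha\,g_{\{u_0,\dots,u_{i-1}\}}(u_i,u_i).
\end{equation}
Decomposing at successive last visits shows that $(1-\alpha)d_{u_r}w(\gamma)$ is the probability that the loop erasure of the walk from $u_0$ is $\gamma$. Hence $g(u,v)=\sum_{\gamma:u\to v}w(\gamma)$.

Fix $h\ge1$. Reveal all edges at nodes within distance $2h-1$ of the roots $v_i$, together with the types of their endpoints, and call the result $\cB$. It converges in total variation to the first $2h$ generations of $l$ trees. From now on we condition on a fixed forest $\cB$ and let $n\to\infty$. The nodes of $\cB$ at depth $2h$ are \emph{exits}, and its other nodes are \emph{interior}. Given $\cB$, the remaining nodes have independent types, with law $\mu$ conditioned on having no interior neighbour. All edges between non-interior nodes keep their original law.

Let $W_\cB$ be the sum of $\omega_a$ over all exits, and let $\eta$ be the largest of the $l$ values of $\eta_h$. We write $\err$ for any quantity bounded in absolute value by
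\[
C(1+W_\cB)^C(\alpha^{h/C}+\eta),
\]
where $C$ does not depend on $n$, $h$ or $\cB$. By Lemma~\ref{l:W}, this bound tends to zero in probability as $h\to\infty$. Terms $o(1)$ refer to $n\to\infty$ and may depend on $\cB$.

In case (a) we put $N=n$ and $\zeta=0$, consider paths from $v_i$ to $v_{i'}$ with $i<i'$, and set $\chi_\gamma=\chi(\lambda_{ii'}N^{1/\beta}w(\gamma))$. In case (b) we consider paths from a root $v_i$ to any node $u$ with $\sigma_u\in\mathcal A$, and set $\chi_\gamma=\chi(\lambda_iN^{1/\beta}d_u^\zeta w(\gamma))$.

\subsection{Comparison with trees}

Put $\Delta=e^{\sqrt{\log n}}$, and choose $L=O(\log n)$ with $\alpha^L\le n^{-2/\beta}$. A node is \emph{light} if its weight is at most $\Delta$, and \emph{heavy} otherwise. A path is \emph{short} if its length is at most $L$.

For a tuple of paths, let $H$ be their union with $\cB$. Let $H^*$ be $H$ with an independent copy of $T$, of the corresponding root type, attached at each non-interior node. The \emph{shape} of the tuple is the tuple up to relabelling of the nodes outside $\cB$. Define the \emph{tree value} of a sum $\sum\chi_{\gamma_1}\cdots\chi_{\gamma_j}$ as
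\begin{equation}\label{eq:treevalue}
\sum_{\text{shapes}}n^{n_H-e_H}\int\prod_{uv\in H\setminus\cB}\kappa(u,v)\ \E_{H^*}[\chi_{\gamma_1}\cdots\chi_{\gamma_j}]\ d\mu^{\otimes n_H},
\end{equation}
where $n_H$ and $e_H$ are the numbers of nodes and edges of $H$ not in $\cB$. The paths that matter have atypical surroundings, so a coupling in total variation would not suffice. We need a multiplicative comparison.

\begin{lemma}\label{l:compare}
Fix $j$. Consider a sum $\sum\chi_{\gamma_1}\cdots\chi_{\gamma_j}$ over tuples of short paths with light nodes, restricted by any conditions on shape and types. Its expectation is $1+o(1)$ times its tree value, plus $o(1)$.
\end{lemma}
\noindent{\bf Proof:}
A shape has $(1+o(1))n^{n_H}$ labellings, and the joint density of its types is $1+o(1)$. So we condition on the types and on the presence of $H$, and compare the graph with $H^*$.

Given its type, the degree of a non-interior node $u$ is within $O(\log n)$ of a binomial variable with mean $\asymp\min\{\theta_u,n\}$. Hence, outside an event of probability at most $ne^{-\Delta/C}$, all nodes satisfy
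\begin{equation}\label{eq:regular}
d_u\le C\max\{\theta_u,\Delta\},\qquad d_u\ge\min\{\theta_u,n\}/C\quad\mbox{if }\theta_u>\Delta.
\end{equation}
The same holds for the nodes of $H^*$ met in the exploration below. There are $n^{O(\log n)}$ tuples, so these exceptional events contribute $o(1)$ in total.

Explore breadth first from the non-interior nodes of $H$ to depth $R=\lceil(\log\log n)^2\rceil$. Opening a node reveals its undiscovered neighbours of weight at most $\sqrt n$, with their types. Nodes at depth $R$ are not opened, and neither is the set $Y$ of discovered nodes of weight above $\Delta^2$. Abort if a node has more than $\Delta^3$ children, which (\ref{eq:regular}) excludes. Otherwise the union $F$ of $H$ and the revealed forest has $n^{o(1)}$ nodes.

At each step the undiscovered nodes have independent types. Their density with respect to $\mu$ is $1+O(n^{-1/2+o(1)})$ on weights up to $\sqrt n$, and at most $1+o(1)$ elsewhere. So the offspring of an opened node has density $1+O(n^{-1/2+o(1)})$ with respect to its Poisson counterpart. Consequently, the laws of $F$ in the graph and in $H^*$ agree up to a factor $1+o(1)$, uniformly over non-aborted outcomes.

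Call an edge outside $F$ with an opened endpoint a \emph{surplus} edge. Given $F$, the expected number of surplus edges in either model is at most $n^{o(1)}(n^{-1/2}+\E[\theta;\theta>\sqrt n])=o(1)$.

Let $w_F$ be the weight (\ref{eq:w}) computed in $F$, with $Y$ added to every killing set. Decomposing at the first visit to $Y$, and using (G2) and (\ref{eq:regular}), we get for $u\in H$
\[
0\le g_S(u,u)-g_{S\cup Y}(u,u)\le\max_{y\in Y}g(y,y)\le C\Delta^{-2}\le C\Delta^{-1}g_S(u,u).
\]
If there is no surplus edge, (G3) now gives $w(\gamma)=(1+o(1))w_F(\gamma)$, because $L(\alpha^R+\Delta^{-1})\to0$. In that case the degree of the last node is also the same as in $F$. In all cases, (G1) and (G2) show that $d_{u_r}^\zeta w(\gamma)$ is at most $C$ times its value in $F$. So in both models the conditional expectation of $\prod_i\chi_{\gamma_i}$ is $1+o(1)$ times its value in $F$, up to the exceptional events. \hfill$\Box$

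\medskip
We next record how tree values are bounded. Let $I$ be a run of consecutive nodes of $\gamma$ outside $\cB$, not containing the last node. Let $\Pi(I)$ be the product $\Pi$ of this chain in $H^*$, read backwards from $y_0=0$. By (G1), the factors of $I$ in (\ref{eq:w}) multiply to at most $\Pi(I)$. By (G2), for disjoint runs $I_1,I_2,\dots$,
\begin{equation}\label{eq:runs}
d_{u_r}^\zeta w(\gamma)\le C\,\alpha^{\#\{\text{other nodes of }\gamma\}}\prod_i\Pi(I_i).
\end{equation}
Each $\Pi(I)$ depends only on the trees attached along $I$.

Suppose a path is added to a graph that contains $\cB$. An \emph{ear} is a subpath between two old nodes $a,a'$ whose edges and inner nodes are new. Let $I$ be its set of inner nodes. Summing over the length, types and trees of an ear as in (\ref{eq:treevalue}), Lemmas~\ref{l:beta} and~\ref{l:renewal} give
\begin{equation}\label{eq:ear}
\sum_{\text{short ears}}\Pi(I)^\beta\le C\theta_a\theta_{a'}\frac{\log n}{n},\qquad
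\sum_{\text{ears}}\chi(A\,\Pi(I))\le C\theta_a\theta_{a'}\frac{A^\beta}{n}.
\end{equation}
A \emph{tail} is a final subpath that starts at an old node $a$ and is otherwise new. Since $\E\theta<\infty$, the same bounds hold for tails with $\theta_{a'}/n$ replaced by one.

\subsection{Proof of Lemma~\ref{l:key}}

The \emph{mass} of a family of paths is $\sum_\gamma\chi_\gamma$ in case (a), and $N^{-1}\sum_\gamma\chi_\gamma$ in case (b). Since $\chi$ is subadditive, discarding a family changes the exponential in (a), or the sum in (b), by at most its mass.

A path $(u_0,\dots,u_r)$ is \emph{good} if it is short, its part outside $\cB$ is a single ear in case (a) or a single tail in case (b), and its nodes $u_i\notin\cB$ are light and satisfy
\begin{equation}\label{eq:good}
\theta_{u_i}\le\alpha^{-\beta(h+\min\{i,r-i\})/4}.
\end{equation}

\paragraph{Step 1: other paths can be discarded.}
The loop erasure is longer than $L$ with probability at most $\alpha^L$, so long paths have mass $o(1)$. In case (b), paths inside $\cB$ have mass $O(1/N)$.

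For short paths use $\chi_\gamma\le CN(d_{u_r}^\zeta w(\gamma))^\beta$. With probability tending to one, (\ref{eq:regular}) holds and all weights are at most $n$. The factor of a heavy node $u$ in (\ref{eq:w}) is then at most $C/\theta_u$. Run the exploration of Lemma~\ref{l:compare} from the light nodes only. It shows, with (G1), that the runs of light nodes can be bounded in expectation by independent factors $\Pi(I)$, at a total cost $1+o(1)$.

After summation, each run contributes $O(\log n)$. Each heavy node, including a heavy last node, contributes at most $C\E[\theta^{2-\beta};\theta>\Delta]\le C\Delta^{-\delta}$. Thus an ear contributes $O(n^{-1}\log n)$ and a tail $O(\log n)$, with a further factor $O(\Delta^{-\delta}\log n)$ if it contains a heavy node. Hence paths with a heavy node or an additional ear have expected mass $o(1)$.

Finally, suppose that (\ref{eq:good}) fails at a node at distance $i$ from the nearer end. Split the ear or tail at that node. Sum the part of free length by the first bound of Lemma~\ref{l:renewal}, and the part of fixed length by $K_\beta^r1\le C$. For the piece between a root $v$ and an exit $a$, let $T$ be the tree of $v$ in $\cB^*$. By (G1), the factors of this piece multiply to at most
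\begin{equation}\label{eq:direct}
g_T(v,a)=p_a\,(1+g_T(a,a))/\alpha\le Cp_a.
\end{equation}
So the mass of these paths has tree value at most
\[
C(1+W_\cB)^2\sum_{i\ge0}\E\big[\theta^{2-\beta};\theta>\alpha^{-\beta(h+i)/4}\big]=\err.
\]

\paragraph{Step 2: one path.}
In case (a), take an ear between exits $a,a'$ of the trees of $v_i,v_{i'}$. Let $u$ and $u'$ be its first and last inner nodes. In $H^*$ we have $w(\gamma)=p_a\,g(u,u')\,p_{a'}$. By Lemma~\ref{l:renewal} and dominated convergence, the tree value of all such paths is
\[
\frac{\theta_a\theta_{a'}}{n}\,\E M\big(x_a,x_{a'};\lambda_{ii'}n^{1/\beta}p_ap_{a'}\big)+o(1)\ \to\ \lambda_{ii'}^\beta\,\omega_a\omega_{a'}.
\]
In case (b), the last node plays the role of $a'$, and its type is integrated. It is the root $o$ of an independent copy of $T$, with one extra edge. The tree value of the mass leaving through $a$ therefore tends to $\lambda_i^\beta\omega_a$ times
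\begin{equation}\label{eq:endconst}
\E\big[\theta(1+d)^{\zeta\beta}p_o^\beta\psi(x_o);\sigma\in\mathcal A\big]
=\E[d^{\zeta\beta}W^{(1)};\sigma\in\mathcal A]=\E[d^{\zeta\beta}W;\sigma\in\mathcal A].
\end{equation}
The first equality is the Mecke formula, and the second follows from Lemma~\ref{l:W}. The left side is at most $C\E\theta$.

Restricting these tree values to good paths costs $o(1)+\err$. For long paths this follows from $\chi(t)\le t$ and $\rho(1)\le\alpha$, and for the others from the bounds of Step~1. So the good paths have expected mass $\Lambda+o(1)+\err$, where
\[
\Lambda=\sum_{i<i'}\lambda_{ii'}^\beta W_i^{(2h)}W_{i'}^{(2h)}\quad\mbox{in (a)},\qquad
\Lambda=\E[d^{\zeta\beta}W;\sigma\in\mathcal A]\sum_i\lambda_i^\beta W_i^{(2h)}\quad\mbox{in (b)}.
\]

\paragraph{Step 3: several paths in case (a).}
Let $\Sigma_j$ be the sum of $\chi_{\gamma_1}\cdots\chi_{\gamma_j}$ over ordered tuples of distinct good paths. We claim that, for each fixed $j$,
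\begin{equation}\label{eq:moments}
\E\Sigma_j=\Lambda^j+o(1)+\err.
\end{equation}
By Lemma~\ref{l:compare} we may work with tree values. Add the paths one at a time, and count the ears of each relative to the union of $\cB$ and the earlier paths. In upper bounds we keep in (\ref{eq:runs}) only the path's own ears. The sums can then be taken one after another, starting from the last path.

\emph{Paths with several ears.} Given the ends of its ears, the old edges of a path are determined up to an element of the cycle space. The dimension of this space is at most the number of earlier ears, so all these choices cost at most a factor $2^j$ per ear. The ends of an ear are light and can be chosen in $O(\log^2n)$ ways. By the first bound in (\ref{eq:ear}), a path with $m\ge1$ ears contributes at most $n\cdot n^{-(1-o(1))m}$. A path with no ear contributes $O(1)$. So the tuples in which some path has two or more ears contribute $o(1)$.

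\emph{Overlapping paths.} In the remaining tuples, a path with an ear consists of the ear and two old pieces. By the second bound in (\ref{eq:ear}), the sum over the ear is at most a product of two costs, one for each piece.

A piece is \emph{direct} if it lies in $\cB$. It then joins a root to an exit $a$, and costs $C\theta_ap_a^\beta$ by (\ref{eq:direct}). Let $c_a$ be the conductance of the tree attached at $a$. By (\ref{eq:w}), (G2) and (G3), the forest $\cB$ determines $(1+c_a)p_a$ up to a constant factor. So (\ref{eq:poisson}) shows that the cost has $L^{2j}$ norm at most $C\omega_a$. By H\"older's inequality we may replace the cost by $C\omega_a$.

An \emph{indirect} piece has length $i>2h$ and meets the ear at a node $u\notin\cB$. By (\ref{eq:runs}) and (\ref{eq:good}), it costs at most $C\theta_u\alpha^{\beta i}\le C\alpha^{\beta i/2}$. There are fewer than $j$ earlier ears, so the number of indirect pieces of each length is bounded in terms of $j$. Hence the tuples with an indirect piece contribute $\err$. These include all tuples in which a path has no ear: if all earlier pieces are direct, every good path without new edges is one of the earlier paths.

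Call two exits \emph{related} if they have the same ancestor at depth $h$. The sum of $\omega_a\omega_{a'}$ over related pairs is at most $\eta W_\cB$. So the tuples with two related exits also contribute $\err$.

\emph{Separated paths.} We are left with $j$ disjoint ears whose $2j$ exits are pairwise unrelated. Compute the weight of each path in the subgraph of $H^*$ formed by $\cB$, its own ear with the attached trees, and the trees at exits related to its own. Every omitted part is attached at an unrelated exit. The node at distance $i$ from an end of the path is at distance at least $h+|i-h|$ from the unrelated exits of that end's tree. By (G3), the weight changes by a factor $1+O(\alpha^h)$, and this holds for a single path too.

The modified weights depend on disjoint sets of independent variables. So for given exits, the tree value is $1+O(\alpha^h)$ times the product of the one-path values of Step~2. Adding the products with related exits costs $\err$ once more. This proves (\ref{eq:moments}).

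The exponential in (a), restricted to good paths, equals $\prod_\gamma(1-\chi_\gamma)$. By the Bonferroni inequalities, it lies between consecutive partial sums of $\sum_j(-1)^j\Sigma_j/j!$. Hence, for every $J$, the conditional expectation of the exponential in (a) differs from $e^{-\Lambda}$ by at most $2\Lambda^J/J!+\err+o(1)$, and also by at most one. Multiply by $\Phi$ and average over $\cB$. Letting $n\to\infty$, then $h\to\infty$, and then $J\to\infty$ proves (a).

\paragraph{Step 4: two paths in case (b).}
Consider the second moment $N^{-2}\E\sum_{\gamma,\gamma'}\chi_\gamma\chi_{\gamma'}$ of the good mass. If $\gamma'$ has no new edge, it is an initial part of $\gamma$. Such paths have mass at most $N^{-1}\sum_i\min\{1,CN^{1/\beta}\alpha^i\}=o(1)$. The pairs in which $\gamma'$ has an ear contribute $n^{-1+o(1)}$, by the first bound in (\ref{eq:ear}).

Otherwise $\gamma'$ consists of an old piece and a tail. As in Step~3, indirect pieces and related exits contribute $\err$, and the remaining pairs factorize. So the second moment is $\Lambda^2+o(1)+\err$. With Step~2, the mean square distance between the good mass and $\Lambda$ is $o(1)+\err$.

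It remains to pass from paths to their last nodes. For good paths ending at a given node,
\[
0\le\sum_\gamma\chi_\gamma-\Big(1-\prod_\gamma(1-\chi_\gamma)\Big)\le\sum_{\gamma\ne\gamma'}\chi_\gamma\chi_{\gamma'}.
\]
If $\gamma'\ne\gamma$ has the same last node, it has at least one ear and no tail. Those $\gamma'$ with two or more ears contribute $Nn^{-2+o(1)}$ to $\sum_{\gamma'}\chi_{\gamma'}$. If there is one ear, it meets $\gamma$ at some distance $i\ge0$ from the last node. By (\ref{eq:good}) and the second bound in (\ref{eq:ear}), these $\gamma'$ contribute
\[
O\Big(\frac Nn\sum_{i\ge0}\alpha^{-\beta(h+i)/4}\alpha^{\beta i}\Big)=o(1).
\]
The remaining sum over $\gamma$, divided by $N$, is $O(1)$. So the sum in (b), restricted to good paths, differs from the good mass by $o(1)$ in expectation. Letting $n\to\infty$ and then $h\to\infty$ proves (b). \hfill$\Box$

\section{Implications for local graph clustering}
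\label{sec:clustering}

\subsection{Role of the damping factor}

If $\alpha$ is raised to $\alpha'$, no $c_i$ or $y_i$ increases, so $\Pi_r$ grows by a factor of at least $(\alpha'/\alpha)^r$. Therefore $\beta$ is strictly increasing in $\alpha$. Under (A2) it lies in $(3-\tau,1)$.

Consider the ER graph with mean degree $\lambda$. As $\lambda\to\infty$, the ratio $(1+c)/\lambda$ tends to one in probability and has bounded negative moments. Since $\rho(s)$ lies between the minimum and the maximum of $K_s1$, we get $\rho(s)=(1+o(1))\lambda(\alpha/\lambda)^s$ uniformly in $s\in[0,1]$. Hence
\[
\frac1\beta-1\sim\frac{\log(1/\alpha)}{\log\lambda}.
\]
By Theorem~\ref{thm:stable}, this is the power of $n/k$ by which the mean-field value overestimates a typical score.

\subsection{Error of clustering by score}

Let $0<\varkappa<\P(W>0)$ and $\zeta\in\{0,1\}$. Let $\widehat\cC$ consist of the $\lfloor\varkappa n\rfloor$ non-isolated nodes with the largest values of $d_v^{\zeta-1}\pi_v$. The two values of $\zeta$ correspond to ranking with and without degree scaling. Define $\xi>0$ by $\P(d^\zeta W^{1/\beta}Z>\xi)=\varkappa$.

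\begin{corollary}\label{c:error}
Under the conditions of Theorem~\ref{thm:stable}, on the event $\overline W>0$, the fraction of $\widehat\cC$ that belongs to class $i$ converges in probability to $\P(\sigma=i\mid d^\zeta W^{1/\beta}Z>\xi)$.
\end{corollary}
\noindent{\bf Proof:}
Divide the ranked values by $(1-\alpha)k^{-1}(k\overline W/n)^{1/\beta}$. For $t>0$, consider the fraction of all nodes that are in class $i$ and have a value above $t$. Theorem~\ref{thm:stable} with $l=1,2$ gives its first two moments, and shows that it converges in probability to $\P(\sigma=i,\ d^\zeta W^{1/\beta}Z>t)$. This limit is continuous and strictly decreasing in $t$, since $Z$ has a positive density on $(0,\infty)$. So the threshold that defines $\widehat\cC$ tends to $\xi$, and the claim follows. \hfill$\Box$

\medskip
If $\P(\sigma\in\cC)<\P(W>0)$, the choice $\varkappa=\P(\sigma\in\cC)$ gives the limit of the error measure used in \cite{AKL18}. The limit in Corollary~\ref{c:error} depends neither on the number of seeds nor on the classes they come from. In this regime, one seed in the giant component and outside the community asymptotically does as well as $n/\log n$ seeds inside it.

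\subsection{Size of Approximate Personalized PageRank}

Run the push algorithm of \cite{ACL06}, with the non-lazy walk, from one seed with tolerance $\varepsilon$. Its output $\hat\pi$ satisfies $\pi_u-\varepsilon d_u\le\hat\pi_u\le\pi_u$, and $\hat\pi_u\ge(1-\alpha)\varepsilon d_u$ on its support. The support therefore lies between the sets $\{g(s_1,\cdot)>\varepsilon/(1-\alpha)\}$ and $\{g(s_1,\cdot)\ge\varepsilon\}$. For $n^{-1/\beta}\ll\varepsilon\ll1$, the proof of Theorem~\ref{thm:power} gives
\[
(1-\alpha)^\beta b_0W-o(1)\ \le\ \varepsilon^\beta\,|\mathrm{supp}\,\hat\pi|\ \le\ b_0W+o(1),
\]
where $W$ belongs to the seed and the errors tend to zero in probability. When $W>0$, the support has size of order $\varepsilon^{-\beta}$. This is polynomially smaller than the worst-case bound $O(1/\varepsilon)$.

\section{Conclusions and future research}
\label{sec:concl}

On the sparse graphs considered here, with a fixed damping factor and $o(n)$ seeds, a stable law takes the place of the mean-field model. Its index $\beta$ also gives the power law of the ranked scores and the support size of the push algorithm.

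Three regimes are not covered by our theorems: damping factors that tend to one, mean degrees that grow with $n$, and communities of sublinear size. In the first, the formula for the typical score suggests that the order $1/n$ is restored when $(1-\beta)\log(n/k)$ stays bounded. It would also be useful to know whether the convergence in Theorem~\ref{thm:power} is uniform over the ranks, and at what rate it holds.

\end{document}
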